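# No Universal Estimator: Sharp Limits on Estimating Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

Mutual information can be estimated consistently under every distribution. We prove that conditional mutual information cannot, by any method. The same holds for every measure that characterises conditional independence and is invariant under recoding of the two compared variables. We then locate the boundary exactly in three settings. For prescribed marginals, consistent estimation is possible if and only if the conditioning variable is discrete or an explicit entropy overlap is finite. For densities on the cube, the threshold is $L\log L$ integrability. The divergence from a Bayesian network is universally estimable if and only if the graph has no induced chain or fork. A one-sided guarantee survives: a single estimator has lower limit equal to the conditional mutual information under every distribution.

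## 1 Introduction

Conditional mutual information (CMI), written $I(X;Y\mid Z)$, is a standard tool in feature selection, causal discovery and the study of information flow [8, 23]. Its unconditional counterpart can be estimated under every distribution, using slowly refined histograms. However, the chain rule transfers this guarantee to CMI only when $I(X;Z)$ or $I(Y;Z)$ is finite. Nearest-neighbour estimators have been developed to reach general probability spaces [18, 21], and a different coefficient of conditional dependence has an estimator that needs no regularity assumptions [2]. This leaves a basic question: does any estimator converge to CMI under every distribution, and if not, where does consistency become impossible?

No such estimator exists. We construct two classes of distributions, with CMI equal to $0$ and to $\log 2$, that no procedure distinguishes asymptotically (Theorem 4.2). The distribution is fixed as the sample grows, and neither a rate nor uniformity is demanded. Within each class, the distributions differ only by a recoding of $X$ and $Y$. The obstruction therefore applies to every invariant measure of conditional dependence, including bounded ones.

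For CMI, assuming a density does not remove the obstruction. Any estimator that is consistent for step densities with uniform marginals diverges along a subsequence at a generic conditionally independent density with those marginals (Theorem 4.6).

We next identify what is sufficient. A histogram estimator is strongly consistent whenever the *pointwise minimum* of the information densities of $(X,Z)$ and $(Y,Z)$ is integrable (Theorem 5.2). Both mutual informations may be infinite, and both pairs may have singular components. A modified estimator also recovers CMI as a lower limit under every distribution (Theorem 5.3).

Combining the two directions gives necessary and sufficient conditions in terms of the marginals, the integrability of the density, and the structure of a Bayesian network (Theorems 5.4–5.6).

## 2 Related work

**Mutual information estimation.** The estimator of Kraskov et al. [15] has been analysed for regular densities [10] and adapted to mixed distributions [9]; see [11] for recent work on its bias. On countable alphabets, plug-in estimates are universally consistent but have no universal rate [1]. McAllester and Stratos [17] limit the size of distribution-free lower confidence bounds. These negative results concern speed or finite samples. Ours concern convergence itself.

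**Conditional mutual information.** Frenzel and Pompe [8] extended the nearest-neighbour estimator to CMI, and Runge [23] used it for testing. Rahimzamani et al. [21] and Mesner and Shalizi [18] treat general distributions, the former through divergences from Bayesian networks. Their consistency statements restrict the atoms of the distribution and the size of a density ratio. Theorem 4.2 shows that hypotheses of these two kinds cannot alone suffice for any estimator.

**Measures of conditional dependence.** Invariance under Borel bijections is one of Rényi's postulates for dependence measures [22]. The Azadkia–Chatterjee coefficient [2] characterises conditional independence and is strongly consistently estimable wherever it is defined. It is invariant under recoding of $Z$ and of one of $X,Y$. We show that invariance in both $X$ and $Y$ is incompatible with such a guarantee.

**Conditional independence testing.** Shah and Peters [24] prove that a uniformly valid test has no power beyond its level; see also [19]. We use their idea of hiding a variable in the fine structure of $Z$. Boeken et al. [3] obtain pointwise impossibility for finite-precision tests. Theorem 4.2 also excludes pointwise consistent tests, but we claim no priority for that qualitative consequence. Hardness of testing does not imply hardness of estimation, as [2] shows. The latter requires the dependence to stay bounded away from zero throughout the construction.

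**Non-existence of consistent procedures.** Topological criteria appear in [6, 16], and Freedman [7] used Baire category to prove generic inconsistency. Ornstein and Weiss [20] study which isomorphism invariants of stationary processes are estimable. Our diagonal and category arguments follow this tradition.

## 3 Preliminaries

**Measure-theoretic notation.** The variables $X,Y,Z$ take values in Euclidean spaces, with joint law $P$ and marginals $\mu,\nu,\lambda$. We write $D$ for KL divergence, $\|P-Q\|_{\rm TV}=\sup_E|P(E)-Q(E)|$, and $t^+=\max\{t,0\}$. A law is *discrete* if it is carried by a countable set.

On each space, fix nested finite Borel partitions that generate the Borel sets, with at most $2^m$ cells at level $m$. For example, map the space into a cube and halve one coordinate at a time. The cell containing $x$ is $[x]_m$.

For probability measures $R,S$ with densities $r,s$ relative to $R+S$, put $\ell(R,S)=\log(r/s)$. Under $R$, this takes values in $(-\infty,\infty]$ and equals $\infty$ on the singular part. Also $e^{-\ell(R,S)}R\le S$.

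The next lemma is a standard consequence of martingale convergence.

**Lemma 3.1 (Refinement; see [12]).** *Let $R_m,S_m$ be the restrictions of $R,S$ to increasing $\sigma$-fields that generate the full $\sigma$-field. Then $\ell(R_m,S_m)\to\ell(R,S)$ $R$-almost surely, and $D(R_m\|S_m)\uparrow D(R\|S)$.*

CMI compares a law with its conditionally independent version.

**Definition 3.2 (Conditional mutual information).** Let $P^\perp(dx,dy,dz)=P_{X|z}(dx)P_{Y|z}(dy)\lambda(dz)$. Then
$$
I(P):=I(X;Y\mid Z)=D(P\|P^\perp)=\int D(P_{XY|z}\|P_{X|z}\otimes P_{Y|z})\,\lambda(dz).
$$
We call $dP/dP^\perp$, when it exists, the *conditional density ratio*.

**Problem formulation.** We observe independent draws from $P$. An estimator is a sequence $T_n$ of measurable, possibly randomised, functions of the first $n$ draws. Probabilities under $P^n$ include this randomisation. The estimator is *weakly* or *strongly consistent* on a class if, for every $P$ in the class, $T_n\to I(P)\in[0,\infty]$ in probability or almost surely, respectively. The same terms apply to other functionals.

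## 4 Obstructions to universal estimation

Complete proofs for this section and the next are in Appendix B.

### 4.1 Invariant measures: A gap that cannot be detected

**Definition 4.1 (Invariant measure of conditional dependence).** This is a map $\Phi$ from laws on $\mathbb R^3$ to $[0,\infty]$ such that:

1. $\Phi(P)=0$ if and only if $X$ and $Y$ are conditionally independent given $Z$.
2. $\Phi$ is unchanged when Borel bijections of $\mathbb R$ are applied to $X$ and to $Y$.

Examples are CMI and the total variation, Hellinger and $\chi^2$ divergences between $P$ and $P^\perp$. No invariance in $Z$ is required.

**Theorem 4.2 (Two indistinguishable classes).** *There are non-empty classes $\mathcal C_0,\mathcal C_1$ of laws on $[0,1]^3$, all with atomless marginals, that have the following properties.*

(i) *Every $P\in\mathcal C_0$ is conditionally independent. Every $P\in\mathcal C_1$ has conditional density ratio with values in $\{0,2\}$, and hence $I(P)=\log2$.*

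(ii) *Any two laws in the same class differ by a Borel bijection of $\mathbb R$ applied to $X$ and to $Y$.*

(iii) *If statistics $\phi_n\in[0,1]$ satisfy $\mathbb E_P\phi_n\to1$ for every $P\in\mathcal C_1$, then $\limsup_n\mathbb E_P\phi_n=1$ for some $P\in\mathcal C_0$.*

**Corollary 4.3 (No universal estimator).** *No invariant measure of conditional dependence has a weakly consistent estimator on the atomless laws on $[0,1]^3$ whose conditional density ratio is at most $2$.*

**Interpretation.** Example A.1 gives an elementary failure of the Frenzel–Pompe estimator, caused by the shape of its neighbourhoods. The corollary shows that no change of neighbourhoods, tuning or method can remove all failures.

### 4.2 Entropy overlap: The information allowed by the marginals

Let $\Pi(\mu,\nu,\lambda)$ be the set of laws with the given marginals.

**Definition 4.4 (Entropy overlap).** Put $s_\mu(x)=-\log\mu(\{x\})\in[0,\infty]$, and define
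$$
\Lambda(\mu,\nu)=\int_0^\infty\min\{\mu(s_\mu>t),\ \nu(s_\nu>t)\}\,dt .
$$

The overlap is at most the smaller of the two Shannon entropies, and it is infinite if neither law is discrete. It can be finite when both entropies are infinite (Example A.2). The next theorem calibrates it.

**Theorem 4.5 (Largest attainable CMI).** *For all marginals,*
$$
\Lambda(\mu,\nu)-2\le\sup_{P\in\Pi(\mu,\nu,\lambda)}I(P)\le\Lambda(\mu,\nu)+2 .
$$

For finite alphabets and constant $Z$, this is a version of known additive bounds for minimum-entropy couplings [4, 5].

### 4.3 Why a density is not enough

Put $\rho=\mu\otimes\nu\otimes\lambda$. A *step law* has a $\rho$-density that is constant on the boxes of a product of three finite Borel partitions. Let $\mathcal N$ consist of the conditionally independent laws $P\in\Pi(\mu,\nu,\lambda)$ with $P\ll\rho$.

**Theorem 4.6 (Generic divergence).** *Suppose that $\lambda$ is not discrete and $\Lambda(\mu,\nu)=\infty$. Let $T_n$ be weakly consistent for CMI on the step laws in $\Pi(\mu,\nu,\lambda)$. The space $\mathcal N$ is complete in total variation, and it has a dense $G_\delta$ subset on which the following holds: for each $P$ there are deterministic $n_r\to\infty$ with*
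$$
T_{n_r}\to\infty\quad\text{almost surely, although } I(P)=0 .
$$

**Interpretation.** The theorem applies to uniform or Gaussian marginals, even when the estimator knows them. Being correct on step laws forces an estimator to report arbitrarily strong dependence at a topologically typical law that has none.

## 5 Sharp conditions for consistency

### 5.1 Histogram estimation

Write
$$
I_{k,l}=I([X]_k;[Y]_k\mid[Z]_l),\qquad I_{k,\infty}=I([X]_k;[Y]_k\mid Z).
$$
Let $\widehat I^{\,n}_{k,l}$ be $I_{k,l}$ evaluated at the empirical law of the first $n$ observations. Put $m_n=\lfloor(\log_2n)/6\rfloor$ and $\widehat I_n=\widehat I^{\,n}_{m_n,m_n}$.

Coarsening $Z$ can create spurious dependence. The following quantities control it.

**Definition 5.1 (Information densities).** Put $\iota_X=\ell(P_{XZ},\mu\otimes\lambda)(X,Z)$ and $\iota_Y=\ell(P_{YZ},\nu\otimes\lambda)(Y,Z)$.

**Assumption 1 (Integrable minimum).** $\mathbb E\min\{\iota_X^+,\iota_Y^+\}<\infty$.

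Since $\mathbb Ee^{-\iota_X}\le1$, we have $\mathbb E\iota_X^+\le I(X;Z)+1$. The assumption therefore holds if $I(X;Z)$ or $I(Y;Z)$ is finite. It is strictly weaker than that condition (Example A.3).

**Theorem 5.2 (Strong consistency).** *For every $P$, $\liminf_n\widehat I_n\ge I(P)$ almost surely. Under Assumption 1, $\widehat I_n\to I(P)$ almost surely.*

Without the assumption, the inequality can still be made an equality.

**Theorem 5.3 (A universal lower limit).** *There is an estimator $T_n$ such that $\liminf_nT_n=I(P)$ almost surely for every $P$, and $T_n\to I(P)$ almost surely under Assumption 1.*

**Interpretation.** Underestimation by a fixed amount can be made to stop under every distribution. Overestimation cannot be made to stop as well, but the estimates can be made to return arbitrarily close to the truth infinitely often.

### 5.2 Three dichotomies

We first prescribe the marginals and leave the dependence unrestricted.

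**Theorem 5.4 (Prescribed marginals).** *The following are equivalent.*

(i) *CMI has a strongly consistent estimator on $\Pi(\mu,\nu,\lambda)$.*

(ii) *CMI has a weakly consistent estimator on the laws in $\Pi(\mu,\nu,\lambda)$ that have a $\rho$-density and a bounded conditional density ratio.*

(iii) *The law $\lambda$ is discrete, or $\Lambda(\mu,\nu)<\infty$.*

By Theorem 4.5, when $Z$ is not discrete, CMI is estimable on $\Pi(\mu,\nu,\lambda)$ exactly when it is bounded there.

We next restrict the size of a Lebesgue density. For non-decreasing $\varphi:[0,\infty)\to[0,\infty)$, let $\mathcal D_\varphi$ consist of the laws on $(0,1)^3$ with a density $f$ satisfying $\int f\,\varphi(\log^+f)<\infty$.

**Theorem 5.5 (The $L\log L$ threshold).**

(i) *If $\liminf_{t\to\infty}\varphi(t)/t>0$, then $\widehat I_n$ is strongly consistent on $\mathcal D_\varphi$.*

(ii) *Otherwise no estimator of CMI is weakly consistent on $\mathcal D_\varphi$, even among infinitely differentiable densities that are at least $1/4$.*

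Finally, let $G$ be a finite directed acyclic graph with a real variable $X_v$ at each vertex. The graph divergence [21] is the KL divergence from $P$ to its factorisation along $G$. By the chain rule it equals
$$
D_G(P)=\sum_vI\big(X_v;X_{\mathrm{pr}(v)\setminus\mathrm{pa}(v)}\mid X_{\mathrm{pa}(v)}\big),
$$
where $\mathrm{pa}(v)$ denotes the parents of $v$ and $\mathrm{pr}(v)$ its predecessors in any topological order.

**Theorem 5.6 (Bayesian networks).** *If $G$ contains $i\to k\to j$ or $i\leftarrow k\to j$ with $i,j$ distinct and non-adjacent, then no estimator of $D_G$ is weakly consistent for all laws. Otherwise some estimator of $D_G$ is strongly consistent for all laws.*

## 6 Conclusion

Conditioning changes which measures of dependence can be learned. No invariant measure of conditional dependence is universally estimable. For CMI, entropy overlap and $L\log L$ integrability mark exact boundaries, and a lower limit remains attainable without assumptions. The positive results give no rates. Assumption 1 is sufficient for convergence at an individual law, and we do not claim that it is necessary there.

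## Appendix A: Examples and Counterexamples

**Example A.1 (A failure of the Frenzel–Pompe estimator).** The estimator averages
$$
\psi(k)-\psi(n_{xz}+1)-\psi(n_{yz}+1)+\psi(n_z+1)
$$
over the sample, where $\psi$ is the digamma function. The counts record the other points whose distance in the indicated coordinates is strictly below the joint $k$-th neighbour distance, in the maximum norm.

Let $Z$ be uniform and $X=Y=2Z$, so that $I(P)=0$. Almost surely $n_{xz}=n_{yz}=k-1$ and $n_z\ge k$. The estimate is therefore at least $\psi(k+1)-\psi(k)=1/k$ for every $n>k$.

**Example A.2 (Infinite entropies with finite overlap).** For $j\ge1$, let block $j$ have mass $w_j=2^{-j^2}$, divided equally among $2^{1/w_j}$ atoms. The negative log-mass $s_j$ of each atom increases with $j$ and satisfies $\log2\le w_js_j\le2$. Let $\mu$ use the even blocks and $\nu$ the odd blocks. Each puts its remaining mass on one further atom.

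Both entropies are infinite. For $s_{j-1}\le t<s_j$, the law that omits block $j$ has tail at most $2w_{j+1}$. Thus $\Lambda(\mu,\nu)\le s_1+4\sum_jw_{j+1}/w_j<\infty$.

**Example A.3 (Two singular pairs).** Let $Z,U$ be independent and uniform on $[0,1]$. According to an independent fair coin, set $(X,Y)=(Z,U)$ or $(U,Z)$. Then $I(X;Z)=I(Y;Z)=\infty$, so both chain-rule formulas for CMI read $\infty-\infty$.

However, $\min\{\iota_X,\iota_Y\}=-\log2$ almost surely, and Assumption 1 holds. Given $Z$, each of $X,Y$ determines the coin, and they are independent given the coin. Hence $\widehat I_n\to I(P)=\log2$.

## Appendix B: Proofs

### B.1 Additional lemmas

The first lemma is the usual second-moment bound for mixtures [13].

**Lemma B.1 (Mixture bound).** *Let $g_1,\dots,g_M$ be probability densities relative to a probability measure $R$. Suppose $g_j\le K$ and $\int g_ig_j\,dR=1$ for $i\ne j$. Then*
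$$
\Big\|R^n-\frac1M\sum_j(g_jR)^n\Big\|_{\rm TV}\le(K^n/M)^{1/2}.
$$

*Proof.* The density $L$ of the mixture relative to $R^n$ has mean $1$ and second moment
$$
M^{-2}\sum_{i,j}\Big(\int g_ig_j\,dR\Big)^n\le1+K^n/M .
$$
Apply Cauchy–Schwarz to $\int|L-1|\,dR^n$. ∎

**Lemma B.2 (Sampling error).** *For every $P$, almost surely, $\max_{k,l\le m_n}|\widehat I^{\,n}_{k,l}-I_{k,l}|\to0$.*

*Proof.* There are at most $\sqrt n$ joint cells at level $m_n$. Let $\delta_n$ be the total variation distance between their empirical and true laws. Cauchy–Schwarz gives $\mathbb E\delta_n\le n^{-1/4}/2$. Changing one observation changes $\delta_n$ by at most $1/n$, so the bounded-differences inequality gives $\mathbb P(\delta_n>n^{-1/4})\le e^{-\sqrt n/2}$. Thus $\delta_n\le n^{-1/4}$ eventually, almost surely.

By Fano's inequality, two laws on $K$ points at distance $\delta$ have entropies differing by at most $\delta\log K+h(\delta)$, where $h$ is binary entropy. Each $I_{k,l}$ is a signed sum of four entropies of functions of the joint cell. The claim follows. ∎

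**Lemma B.3 (Iterated limits).** *For every $P$, $I_{k,l}$ is non-decreasing in $k$, $\lim_lI_{k,l}=I_{k,\infty}$, and $I_{k,\infty}\uparrow I(P)$. Consequently $\liminf_nI_{k_n,l_n}\ge I(P)$ whenever $k_n,l_n\to\infty$.*

*Proof.* Monotonicity is data processing. For fixed $k$, the conditional law of $([X]_k,[Y]_k)$ given $[Z]_l$ converges almost surely to its conditional law given $Z$. Mutual information is bounded and continuous on a finite alphabet, which gives the first limit. The second follows from Lemma 3.1 for each $z$ and monotone convergence. Finally, $I_{k_n,l_n}\ge I_{k,l_n}$ eventually, for each fixed $k$. ∎

**Lemma B.4 (A coupling with large information).** *Let $\mu_m,\nu_m$ be the laws of $[X]_m,[Y]_m$, and put $\Lambda_m=\Lambda(\mu_m,\nu_m)$. Then $\Lambda_m\uparrow\Lambda(\mu,\nu)$. There is a coupling $\pi$ of $\mu_m,\nu_m$ such that*
$$
\bar\pi:=\sum_{a,b}\pi(a,b)\,\mu(\cdot\mid a)\otimes\nu(\cdot\mid b)
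$$
*is a coupling of $\mu,\nu$ with mutual information at least $\Lambda_m-2$.*

*Proof.* We have $-\log\mu([x]_m)\uparrow s_\mu(x)$, and likewise for $\nu$. Monotone convergence gives the first claim.

Divide $[0,1]$ into consecutive intervals $A_a$ whose lengths are the positive masses $\mu_m(a)$, in non-increasing order. Define $B_b$ from $\nu_m$ in the same way, and set $\pi(a,b)=|A_a\cap B_b|$. The laws $\pi$ and $\bar\pi$ have the same mutual information, namely
$$
\sum_{a,b}\pi(a,b)\log\frac1{\max\{|A_a|,|B_b|\}}-\sum_{a,b}\pi(a,b)\log\frac{\min\{|A_a|,|B_b|\}}{\pi(a,b)} .
$$
Both negative log-lengths are non-decreasing functions of position in $[0,1]$. Their superlevel sets are therefore nested, and the first sum equals $\Lambda_m$.

An interval $A_a$ meets at most two intervals $B_b$ with $|B_b|\ge|A_a|$ in positive length. Each such pair contributes at most $|A_a|/e$ to the second sum. Adding the symmetric case bounds that sum by $4/e<2$. ∎

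### Proof of Theorem 4.2

**The classes.** Identify $\Omega=\{0,1\}^{\mathbb N}$ with the Cantor set in $[0,1]$, and use subscripts for digits. A *code* is a map $\sigma:S\to\mathbb N$ such that
$$
3\mathbb N\subseteq S\subseteq3\mathbb N\cup(3\mathbb N+1),\qquad\sigma(3l)=l .
$$
Under $P_\sigma$, the digits of $Z$ are independent fair bits, and $X_i=Y_i=Z_{\sigma(i)}$ for $i\in S$. All other digits of $X$ and $Y$ are further independent fair bits. For $j\notin S$, define $P_{\sigma,j}$ in the same way, except that $X_j=Y_j$ is a single further fair bit.

Let $\mathcal C_0$ consist of all $P_\sigma$, and $\mathcal C_1$ of all $P_{\sigma,j}$. The marginals are atomless because $X$ and $Y$ each determine $Z$.

**Part (i).** The law $P_\sigma$ is conditionally independent. Moreover $P_{\sigma,j}^\perp=P_\sigma$ and $dP_{\sigma,j}/dP_\sigma=2\cdot\mathbf 1\{x_j=y_j\}$.

**Part (ii).** Let $Z,U,V$ be independent fair sequences and $B$ an independent fair bit. Since $\mathbb N\setminus S$ is infinite, $P_\sigma$ is the law of $(e(Z,U),e(Z,V),Z)$ for a continuous injection $e:\Omega^2\to\Omega$. Similarly, $P_{\sigma,j}$ is the law of $(e(Z,B,U),e(Z,B,V),Z)$ for a continuous injection $e$.

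Two laws in one class, with injections $e$ and $e'$, are related by $e'\circ e^{-1}$. This is a homeomorphism between compact subsets of $\mathbb R$. Their complements are uncountable Borel sets, and any two such sets are Borel isomorphic [14, Theorem 15.6]. The map therefore extends to a Borel bijection of $\mathbb R$.

**Part (iii).** We alternate two changes.

- *Creating dependence.* Under $P_\sigma$, the densities $2\cdot\mathbf 1\{x_j=y_j\}$, for $j\notin S$, produce the laws $P_{\sigma,j}$.
- *Removing it.* Under $P_{\sigma,j}$ with $j\in3\mathbb N+1$, the densities $2\cdot\mathbf 1\{x_j=z_l\}$, for $l\in\mathbb N$, produce the laws $P_{\sigma'}$, where $\sigma'$ extends $\sigma$ by $j\mapsto l$.

In each family the indicated events have probability $1/2$ and are pairwise independent. Lemma B.1 thus applies to both, with $K=2$.

We construct disjoint finite sets $D_r\subset3\mathbb N+1$ and integers $n_r,M_r$. Let $j_r$ be uniform on $D_r$ and $l_r$ uniform on $\{1,\dots,M_r\}$, all independent. Let $\sigma_0$ be the code with domain $3\mathbb N$, and let $\sigma_r$ extend $\sigma_{r-1}$ by $j_r\mapsto l_r$. Averaging over these choices, write
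$$
A_{r,n}=\mathbb E\,P^n_{\sigma_{r-1},j_r},\qquad N_{r,n}=\mathbb E\,P^n_{\sigma_r}.
$$

Start with $n_0=1$. At stage $r$, first choose $D_r$ with $|D_r|=4^r2^{n_{r-1}}$. The mixture $A_{r,n}$ involves finitely many laws from $\mathcal C_1$. We can therefore choose $n_r>n_{r-1}$ such that
$$
\int(1-\phi_{n_r})\,dA_{r,n_r}\le2^{-r}.
$$
Then set $M_r=4^r2^{n_r}$. Lemma B.1 and convexity of total variation give, for $n\le n_r$,
$$
\|A_{r,n}-N_{r,n}\|_{\rm TV}\le2^{-r},\qquad\|N_{r,n}-A_{r+1,n}\|_{\rm TV}\le2^{-r-1}.\tag{B.1}
$$

For each fixed $n$, the measures $N_{r,n}$ consequently converge in total variation. Let $\sigma_\infty$ be the union of the codes $\sigma_r$. It is again a code. Put $N_{\infty,n}=\mathbb E\,P^n_{\sigma_\infty}$. On an event involving finitely many digits, $N_{r,n}$ agrees with $N_{\infty,n}$ for all large $r$, because the sets $D_r$ are disjoint. Such events determine a measure, so the total variation limit is $N_{\infty,n}$.

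Summing (B.1) from stage $r$ onwards gives $\|A_{r,n_r}-N_{\infty,n_r}\|_{\rm TV}\le3\cdot2^{-r}$. Hence
$$
\mathbb E\sum_r\int(1-\phi_{n_r})\,dP^{n_r}_{\sigma_\infty}\le\sum_r4\cdot2^{-r}<\infty .
$$
Some realisation $P=P_{\sigma_\infty}\in\mathcal C_0$ therefore satisfies $\mathbb E_P\phi_{n_r}\to1$. ∎

### Proof of Corollary 4.3

By parts (i) and (ii), $\Phi$ vanishes on $\mathcal C_0$ and has a constant value $c\in(0,\infty]$ on $\mathcal C_1$. Fix $0<t<c$. If $T_n$ were consistent, the probability of $\{T_n>t\}$ would tend to $1$ on $\mathcal C_1$ and to $0$ on $\mathcal C_0$. This contradicts part (iii). ∎

### Proof of Theorem 4.5

For the lower bound, take $P=\bar\pi\otimes\lambda$ from Lemma B.4 and let $m\to\infty$.

For the upper bound, put $x=[X]_m$ and $y=[Y]_m$, and write $p$ for their probability mass functions. Since $p(x,y|Z)\le\min\{p(x|Z),p(y|Z)\}$,
$$
\log\frac{p(x,y|Z)}{p(x|Z)p(y|Z)}\le\min\Big\{\log\frac1{p(x)},\log\frac1{p(y)}\Big\}+\log^+\frac{p(x)}{p(x|Z)}+\log^+\frac{p(y)}{p(y|Z)} .
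$$
The minimum has expectation at most $\Lambda_m$. Each of the last two ratios has expectation at most $1$, and $\log^+t\le t$. Thus $I_{m,\infty}\le\Lambda_m+2$. Apply Lemmas B.3 and B.4. ∎

### Proof of Theorem 4.6

**Completeness.** The laws in $\mathcal N$ are those with $\rho$-density $u(x,z)v(y,z)$, where $u,v\ge0$ integrate to $1$ in each variable separately. The functions $u,v$ are the densities of $(X,Z)$ and $(Y,Z)$, so they depend continuously on the law in $L^1$. Also
$$
\|uv-u'v'\|_1\le\|u-u'\|_1+\|v-v'\|_1 .\tag{B.2}
$$
Hence $\mathcal N$ is closed in $L^1(\rho)$. It contains $\rho$, so it is non-empty.

For $r\ge1$, define the open set
$$
O_r=\{P\in\mathcal N:\ P^n(T_n\le r)<2^{-r}\text{ for some }n\ge r\}.
$$
It suffices to prove that each $O_r$ is dense. Baire's theorem then makes $\bigcap_rO_r$ dense, and the Borel–Cantelli lemma gives the conclusion on this intersection.

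**Reserving a small set.** Fix $P=uv\rho\in\mathcal N$. Replace $u$ and $v$ by their averages over the boxes of a fine partition, and then mix each with the constant $1$ using a small weight $\theta\in(0,1)$. This preserves the normalisations. By martingale convergence and (B.2), we may therefore assume that $u,v$ are step functions bounded below by $\theta$.

Choose a $Z$-cell $c$ on which $\lambda$ has a non-zero atomless part. For every sufficiently small $\varepsilon\in(0,\theta\lambda(c))$, there is a Borel set $C\subset c$ containing no atoms with $\lambda(C)=\varepsilon$. Replace $u$ by $1$ for $z\in C$, and by
$$
\frac{\lambda(c)u-\varepsilon}{\lambda(c)-\varepsilon}\qquad\text{for }z\in c\setminus C .
$$
Do the same for $v$. The resulting law $P'$ belongs to $\mathcal N$ and tends to $P$ as $\varepsilon\downarrow0$. Any law that agrees with $P'$ outside $\{Z\in C\}$ is within $\varepsilon$ of $P'$. It remains to find such a law in $O_r$.

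**Creating dependence.** By Lemma B.4, choose $m$ and $\pi$ so that $\bar\pi$ has mutual information greater than $r/\varepsilon$. Obtain $R$ from $P'$ by replacing the conditional law $\mu\otimes\nu$ with $\bar\pi$ for $z\in C$. Then $R$ is a step law in $\Pi(\mu,\nu,\lambda)$ and $I(R)>r$. Consistency gives an $n\ge r$ with $R^n(T_n\le r)<2^{-r}$.

**Removing it.** The measure $\lambda(\cdot\mid C)$ is atomless. It therefore supports independent random variables $\kappa_1,\dots,\kappa_M$, each with law $\pi$. Let $R_j$ agree with $R$ outside $\{Z\in C\}$. For $z\in C$, give it the conditional law $\mu(\cdot\mid a)\otimes\nu(\cdot\mid b)$, where $(a,b)=\kappa_j(z)$. These conditional laws are products and average to $\bar\pi$, so $R_j\in\mathcal N$.

Put $L=([X]_m,[Y]_m)$. The density $g_j=dR_j/dR$ equals $1$ outside $\{Z\in C\}$ and equals $\mathbf 1\{L=\kappa_j(Z)\}/\pi(L)$ on it. It is bounded by a constant independent of $M$. Under $R(\cdot\mid Z\in C)$, the variables $L,\kappa_i(Z),\kappa_j(Z)$ are independent with law $\pi$ when $i\ne j$. Summing over the support of $\pi$,
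$$
\int g_ig_j\,dR=1-\varepsilon+\varepsilon\sum_{a,b}\frac{\pi(a,b)^3}{\pi(a,b)^2}=1 .
$$
For large $M$, Lemma B.1 gives $M^{-1}\sum_jR_j^n(T_n\le r)<2^{-r}$. Thus some $R_j$ lies in $O_r$. ∎

### Proof of Theorem 5.2

Lemmas B.2 and B.3 give the lower limit. Since $I_{m,\infty}\le I(P)$, it remains to show under Assumption 1 that
$$
\limsup_m\,(I_{m,m}-I_{m,\infty})\le0 .
$$

**Two decompositions.** Put $x=[X]_m$, $y=[Y]_m$, $c=[Z]_m$ and $\mathcal F_m=\sigma(x,y,c)$. Write $p$ for conditional probability mass functions. Then $I_{m,m}-I_{m,\infty}=\mathbb E\Delta_m$, where
$$
\Delta_m=\log\frac{p(x,y|c)}{p(x|c)p(y|c)}-\log\frac{p(x,y|Z)}{p(x|Z)p(y|Z)} .
$$
We have $\Delta_m=\alpha_m+\beta_m$, with
$$
\alpha_m=\log\frac{p(x|Z)}{p(x|c)},\qquad\beta_m=\log\frac{p(x|y,c)}{p(x|y,Z)} .
$$
Exchanging $X$ and $Y$ gives a second decomposition $\Delta_m=\alpha'_m+\beta'_m$.

The integral of $e^{\beta_m}$ over a joint cell $(x,y,c)$ of positive probability is at most
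$$
p(x|y,c)\int_cp(y|z)\,\lambda(dz)=p(x,y,c).
$$
Together with the symmetric bound, this gives
$$
\mathbb E[e^{\beta_m}\mid\mathcal F_m]\le1,\qquad\mathbb E[e^{\beta'_m}\mid\mathcal F_m]\le1 .\tag{B.3}
$$

Write $\alpha_m=u_m-v_m$, where $u_m=\log\{p(x|Z)/p(x)\}$ and $v_m=\log\{p(x|c)/p(x)\}$. Apply Lemma 3.1 to $P_{XZ}$ and $\mu\otimes\lambda$, first along $\sigma(x,Z)$ and then along $\sigma(x,c)$. Both $u_m$ and $v_m$ converge to $\iota_X$. Hence, almost surely,
$$
\alpha_m\to0\ \text{ on }\{\iota_X<\infty\},\qquad\alpha'_m\to0\ \text{ on }\{\iota_Y<\infty\}.\tag{B.4}
$$

**Uniform integrability.** Since $e^{-\iota_X}P_{XZ}\le\mu\otimes\lambda$,
$$
\mathbb Ee^{u_m-\iota_X}\le\int e^{u_m}\,d(\mu\otimes\lambda)=1 .
$$
Also $\mathbb Ee^{-v_m}\le1$. On $\{\iota_X<\infty\}$ we have $\Delta_m-\iota_X=(u_m-\iota_X)-v_m+\beta_m$. Apply Markov's inequality to these three terms, and repeat with $Y$ in place of $X$. This yields
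$$
\mathbb P\big(\Delta_m>\min\{\iota_X,\iota_Y\}+3t\big)\le6e^{-t}.
$$
Thus $\Delta_m^+$ is at most the integrable variable $\min\{\iota_X^+,\iota_Y^+\}$ plus a sequence bounded in $L^2$. In particular, $(\Delta_m^+)$ is uniformly integrable.

**Choosing a decomposition in each cell.** Let $G=\{\iota_X<\infty\}$ and $G_m=\{\mathbb P(G\mid\mathcal F_m)>1/2\}$. Then $\mathbf 1_{G_m}\to\mathbf 1_G$ almost surely. Set $(a_m,b_m)=(\alpha_m,\beta_m)$ on $G_m$ and $(a_m,b_m)=(\alpha'_m,\beta'_m)$ elsewhere, so that $\Delta_m=a_m+b_m$.

Assumption 1 gives $\iota_Y<\infty$ almost surely on $G^c$. Therefore $a_m\to0$ almost surely, by (B.4). Since $G_m\in\mathcal F_m$, (B.3) gives $\mathbb Ee^{b_m}\le1$.

Fix $\eta>0$ and let $E_m=\{a_m\le\eta\}$. Using $b\le e^b-1$,
$$
\mathbb E\Delta_m\le\eta+\mathbb E[(e^{b_m}-1)\mathbf 1_{E_m}]+\mathbb E[\Delta_m^+\mathbf 1_{E_m^c}]\le\eta+\mathbb P(E_m^c)+\mathbb E[\Delta_m^+\mathbf 1_{E_m^c}].
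$$
The last two terms tend to zero. Let $\eta\downarrow0$. ∎

### Proof of Theorem 5.3

We convert an iterated limit into a lower limit by a device from computable analysis [25].

Put $a_{i,n}=\widehat I^{\,n}_{\min\{i,m_n\},\,m_n}$, which is non-decreasing in $i$. By Lemmas B.2 and B.3, almost surely $a_{i,n}\to I_{i,\infty}$ for every $i$. Work on this event, and define
$$
c_{i,n}=\min_{i\le n'\le n}a_{i,n'}\quad(i\le n),\qquad c_i=\inf_{n'\ge i}a_{i,n'} .
$$
Then $c_{i,n}\downarrow c_i\le I(P)$. For $i\ge k$ we have $c_i\ge\inf_{n'\ge i}a_{k,n'}$, which tends to $I_{k,\infty}$ as $i\to\infty$. Hence $c_i\to I(P)$.

Enumerate the positive rationals as $q_1,q_2,\dots$. Let $N_k(n)$ be the largest $i\le n$ with $c_{i,n}<q_k$, or $0$ if there is none. It is non-decreasing in $n$. Call $k$ *active* at time $n$ if
$$
N_k(n)>N_k(n-1)\quad\text{and}\quad N_k(n)\ge k .
$$
Let $S_n$ be the least $q_k$ with $k$ active, or $\infty$ if no index is active. This is a measurable function of the first $n$ observations.

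If $q_k>I(P)$, then $N_k(n)\to\infty$, so $k$ is active infinitely often. Thus $\liminf_nS_n\le I(P)$.

If $t<I(P)$, choose $i_0$ with $c_i>t$ for all $i\ge i_0$. Whenever $q_k\le t$, we have $N_k(n)<i_0$ for all $n$. Among these indices, only those with $k<i_0$ can be active, and each is active at most $i_0$ times. Thus $S_n>t$ eventually, and $\liminf_nS_n=I(P)$.

By Theorem 5.2, $T_n=\min\{S_n,\widehat I_n\}$ has both stated properties. ∎

### Proof of Theorem 5.4

Clearly (i) implies (ii). Step laws and laws in $\mathcal N$ have bounded conditional density ratios. Theorem 4.6 therefore shows that (ii) implies (iii). We prove that (iii) implies (i).

**Finite overlap.** If $x$ is an atom of $\mu$, then on $\{X=x\}$,
$$
\iota_X=\log\frac{\mathbb P(X=x\mid Z)}{\mu(\{x\})}\le s_\mu(x).
$$
Elsewhere $s_\mu=\infty$. Hence $\iota_X\le s_\mu(X)$ and, likewise, $\iota_Y\le s_\nu(Y)$ almost surely. It follows that $\mathbb E\min\{\iota_X^+,\iota_Y^+\}\le\Lambda(\mu,\nu)$, and Theorem 5.2 applies.

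**Discrete conditioning variable.** Select a heaviest atom of $\lambda$ in each level-$l$ cell of positive mass. Let $E_l$ indicate that $Z$ is not a selected atom, and put $\delta_l=\mathbb EE_l$. Any finite set of atoms is eventually separated by the partitions, so $\delta_l\to0$.

When $E_l=0$, the cell $[Z]_l$ determines $Z$. The chain rule therefore gives
$$
I_{k,l}\le I_{k,\infty}+I([X]_k;Z\mid[Z]_l)\le I(P)+h(\delta_l)+\delta_lk\log2 .
$$
Choose $k_n\le m_n$, depending only on $\lambda$, with $k_n\to\infty$ and $k_n\delta_{m_n}\to0$. By Lemmas B.2 and B.3, $\widehat I^{\,n}_{k_n,m_n}$ is strongly consistent. ∎

### Proof of Theorem 5.5

**Part (i).** The hypothesis gives $\int f\log^+f<\infty$. With $\mathrm{Leb}$ denoting the uniform law,
$$
I(X;Z)\le D(P_{XZ}\|\mathrm{Leb})\le D(P\|\mathrm{Leb})<\infty .
$$
Apply Theorem 5.2.

**Part (ii).** Suppose $T_n$ is consistent for all bounded smooth densities that are at least $1/4$. These all belong to $\mathcal D_\varphi$. We construct conditionally independent laws $P_r$ of this kind, with $Z$ uniform and density $1$ for $z\ge1-2^{-r-1}$. We also construct $n_1<n_2<\cdots$ such that $F_r(P_r)<1$, where
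$$
F_r(P)=\sum_{i\le r}2^iP^{n_i}(T_{n_i}\le i).
$$
Each $F_r$ is continuous in total variation. Start with the uniform law $P_0$ and $F_0=0$.

*Parameters.* At stage $r$, take $t$ large and put $K=e^{t/2}$ and $\varepsilon=16(r+1)/t$. Since $\liminf\varphi(t)/t=0$, we can arrange that
$$
K\ge2^{12},\qquad2\varepsilon<2^{-r-1},\qquad2\varepsilon\varphi(t)\le2^{-r},
$$
and that $F_{r-1}<1$ at every law within distance $2\varepsilon$ of $P_{r-1}$.

Choose a closed interval $C_r\subset(1-2^{-r},1-2^{-r-1})$ of length $2\varepsilon$. Let $\chi:(0,1)\to[0,1]$ be smooth, supported in $C_r$, and equal to $1$ on an interval of length $\varepsilon$. On the circle $\mathbb R/\mathbb Z$, let $b\le K$ be a smooth probability density supported in an arc of length $2/K$. Put
$$
w=(1+b)/2,\qquad w_z=1+\chi(z)(w-1).
$$
These are probability densities on the circle with values in $[1/2,K]$.

*Creating dependence.* Obtain $R$ from $P_{r-1}$ by using, for $z\in C_r$, the density
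$$
\int_0^1w_z(x-\theta)\,w_z(y-\theta)\,d\theta .
$$
The density of $R$ is bounded, smooth and at least $1/4$, and $F_{r-1}(R)<1$.

Where $\chi=1$, the conditional law has uniform marginals and density $g(x-y)$. Here $g$ is the density of the difference of two independent draws from $w$. It gives mass at least $1/4$ to an arc of length $4/K$. Data processing yields
$$
\int g\log g\ge\tfrac14\log(K/4)-\log2\ge\tfrac18\log K=t/16 .
$$
Thus $I(R)\ge r+1$. By consistency, choose $n=n_r$ larger than the earlier sample sizes with $F_r(R)<1$.

*Removing it.* For a polynomial $\vartheta$, let $R_\vartheta$ agree with $R$ outside $\{Z\in C_r\}$ and have density
$$
w_z(x-\vartheta(z))\,w_z(y-\vartheta(z))\qquad\text{for }z\in C_r .
$$
This law is conditionally independent. Its density is smooth, at least $1/4$, and at most $e^t$ for $z\in C_r$.

Take $\vartheta(z)=s\sum_{j=0}^{n-1}\xi_jz^j$ with independent standard normal $\xi_j$. For distinct $z_1,\dots,z_n$, the Vandermonde matrix is invertible. The vector $(\vartheta(z_i))_i$ is therefore $s$ times a non-degenerate Gaussian vector. Modulo $1$, its non-constant Fourier coefficients vanish as $s\to\infty$, so it converges weakly to the uniform law on the torus.

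Consequently the density of $\mathbb ER_\vartheta^n$ converges almost everywhere to that of $R^n$. Scheffé's lemma gives convergence in total variation, and hence $\mathbb EF_r(R_\vartheta)\to F_r(R)<1$. Choose $P_r=R_\vartheta$ with $F_r(P_r)<1$.

*The limit.* The intervals $C_r$ are disjoint and accumulate only at $1$. Thus $P_r$ converges in total variation to a conditionally independent law $P$ whose density $f\ge1/4$ is smooth on $(0,1)^3$. Moreover,
$$
\int f\,\varphi(\log^+f)\le\varphi(0)+\sum_r2^{-r}<\infty .
$$
For every $i$, we have $F_i(P)=\lim_rF_i(P_r)\le1$. Therefore $P^{n_i}(T_{n_i}\le i)\le2^{-i}$, although $I(P)=0$. ∎

### Proof of Theorem 5.6

Suppose $G$ contains one of the stated configurations. Set $(X_i,X_j,X_k)=(X,Y,Z)$ and make all other variables constant. Then $D_G(P)=I(X;Y\mid Z)$, and Corollary 4.3 applies.

Suppose now that it contains neither. This property passes to induced subgraphs. We show by induction on the number of vertices that $D_G$ is a fixed finite sum of unconditional mutual informations. For one vertex, $D_G=0$.

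If $G$ is the disjoint union of non-empty graphs $G_1$ and $G_2$, the chain rule gives
$$
D_G=I(X_{G_1};X_{G_2})+D_{G_1}+D_{G_2},
$$
and the induction hypothesis applies.

Now let $G$ be connected. With no induced chain, $G$ is transitive, so every descendant of a vertex is its child. With no induced fork, any two children of a vertex are adjacent, so they cannot both be sinks. Each vertex therefore leads to exactly one sink, and adjacent vertices lead to the same sink. By connectedness, there is a single sink $v$, and every other vertex is its parent. The term of $v$ in $D_G$ vanishes, so $D_G=D_{G-v}$.

Each mutual information in the resulting sum has a strongly consistent estimator for all laws, by Theorem 5.2 with $Z$ constant. The terms are non-negative, so the sum of these estimators converges almost surely to $D_G(P)\in[0,\infty]$. ∎
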